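# Global Event-Triggered Tracking With Near-Minimal Cost for Strict-Feedback Systems With Range-Preserving Non-Affine Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies event-triggered tracking for strict-feedback systems with unknown smooth dynamics and an unknown, locally Lipschitz, non-affine fault. Measurements are exact, and the reference has $n+1$ bounded derivatives, where $n$ is the system order. The faulty input map is only assumed to be onto $\mathbb R$ at every state and fault intensity. We construct an identifier-critic-actor controller that uses no model and no bounds on the plant. From every initial state, it keeps all signals bounded and the tracking error inside a prescribed tube. Outside a bounded number of transient intervals, the error is at most a prescribed $\varepsilon$. There the cost $\int(e^2+u^2)\,dt$ exceeds by at most $O(\gamma)$ per unit time that of the best model-based exact tracker, which may chatter within a chosen input range. All inter-event times are at least a constant times
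$$\tau^*(\varepsilon,\gamma)=\min\{\gamma^2,\ (\varepsilon\gamma^{n-1})^{1/n}\}.$$
For small $\varepsilon\le\gamma$, this is the best possible order for deterministic controllers that meet the two specifications after a fixed transient on a bounded class of Lipschitz faults. The condition on the fault is necessary for arbitrarily accurate tracking through the fault with accuracy-independent signal bounds.

**Keywords:** Identifier-critic-actor architecture · relaxed controls · fault-tolerant control · event-triggered control · strict-feedback systems

## 1 Introduction

Optimal control of an unknown nonlinear system is usually approached by learning an approximate solution of the Hamilton-Jacobi-Bellman equation. Bhasin et al. [1] divided this task among an identifier, a critic and an actor. Wen et al. [2] introduced optimized backstepping, which assigns a cost to each step of a strict-feedback design. The usual conclusion in optimized backstepping is that the errors are semiglobally uniformly ultimately bounded (SGUUB). This does not compare the cost incurred with the least possible cost. When the model is known, such comparisons come from relaxed controls [3] and their rounding to switched inputs [4], also under dwell-time constraints [5].

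Event-triggered control saves communication by holding the input between events. Xing et al. [6] developed it for uncertain nonlinear systems, and Heemels et al. [7] studied triggers that are checked periodically. Global error bounds without a model are provided by prescribed performance control [8] and funnel control [9]. Versions with piecewise constant inputs were given by Liberzon and Trenn [10] under feasibility conditions, and by Lanza et al. [11] under known bounds on the dynamics. Recently, Schaa and Berger [12] obtained an event-triggered funnel controller with a positive minimum inter-event time for unknown systems $\dot y=f(y)+u$. These results do not bound the excess control energy.

Non-affine faults make the problem harder, because the effect of the input need not be monotone. Such faults are treated by function approximation in [13,14]. Wang, Wang and Wang [15] combined them with optimized backstepping and event triggering. Their Theorem 1 asserts SGUUB errors and the absence of Zeno behavior, and it is the statement improved here. The closest global result we know is that of Berger, Ilchmann and Ryan [9]. It allows non-affine inputs, several outputs and internal dynamics. It requires a continuously varying input, measured output derivatives and a high-gain property, and it has no cost guarantee. Three questions remain. 1) Which faults can be tolerated globally without a model? 2) Can the tracking cost be provably close to its minimum? 3) How long can the input be held while this is achieved?

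This article answers them for the system of [15], with exact measurements, a locally Lipschitz fault and a reference with $n+1$ bounded derivatives.

1) One controller gives global boundedness, a prescribed error tube and a positive minimum inter-event time whenever the faulty input map is onto (Theorem 1). For this system, the condition is strictly weaker than the high-gain property of [9]. It is necessary for the full conclusion of Theorem 1 (Theorem 2). Some such condition is also needed in [15], whose assumption admits faults that no input can handle (Example 2).

2) The same controller has an optimality gap $O(\gamma)$ outside a bounded number of transients, with no excitation assumption. The comparison is with trackers that know the plant and the fault in advance and use a chosen input range. If inter-event times may decrease to zero, arbitrarily slowly, then the error and the average gap both vanish (Corollary 1).

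3) On a bounded class of Lipschitz faults and for small $\varepsilon\le\gamma$, the largest minimum inter-event time that a deterministic controller can guarantee has exact order $\tau^*(\varepsilon,\gamma)$ (Theorem 3).

## 2 Preliminaries

### 2.1 Problem Formulation

As in [15], let $n\ge2$ and
$$\dot x_i=x_{i+1}+f_i(\bar x_i)\quad(i<n),\qquad \dot x_n=u+f_n(x)+\sigma(t)\lambda(x,u),\qquad y=x_1. \tag{1}$$
Here $\bar x_i=(x_1,\dots,x_i)$, and $\sigma(t)=1-\exp(-\alpha(t-T_0)_+)$ with $\alpha>0$ and $z_+=\max\{z,0\}$. The controller measures $x$ and the error $e=y-y_r$. It does not know $f_i$, $\lambda$, $\alpha$, $T_0$ or the derivatives of $y_r$.

*Assumption 1.* The $f_i$ are smooth and $\lambda$ is locally Lipschitz. The reference $y_r\in C^{n+1}$ and its first $n+1$ derivatives are bounded.

*Assumption 2 (range-preserving fault).* For every $\varsigma\in[0,1]$ and $x\in\mathbb R^n$, the map $u\mapsto u+\varsigma\lambda(x,u)$ is onto $\mathbb R$.

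Repeated differentiation gives $y^{(i)}=x_{i+1}+F_i(\bar x_i)$ for $1\le i<n$, with smooth $F_i$. Thus $x\mapsto(y,\dots,y^{(n-1)})$ is a triangular diffeomorphism of $\mathbb R^n$. One more differentiation gives, with a smooth $F_n$,
$$e^{(n)}=H(t,x,u):=F_n(x)+u+\sigma(t)\lambda(x,u)-y_r^{(n)}(t). \tag{2}$$
Let $x^*(t)$ be the state at which $e=\dots=e^{(n-1)}=0$. It is bounded and Lipschitz in $t$. Put $H^*(t,v)=H(t,x^*(t),v)$.

*Definition 1.* The cost on an interval $W$ of length $|W|$ is $J_W=\int_W(e^2+u^2)\,dt$. Fix any $M_0\ge1$. The *optimal cost rate* is
$$\Phi^*(t)=\min\Big\{\int v^2\,d\mu(v):\ \int H^*(t,v)\,d\mu(v)=0\Big\}, \tag{3}$$
where $\mu$ ranges over probability measures on $[-M_0,M_0]$, and $\min\emptyset=\infty$.

*Remark 1.* Every input with $|u|\le M_0$ that tracks exactly satisfies $u^2\ge\Phi^*$ almost everywhere. General measures also allow chattering, which can be much cheaper (Example 3). Thus optimality means least cost among accurate trackers, in line with the comparison at equal tracking performance in [15, Section 4]. We make no claim against controllers that give up tracking to save energy.

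**Control objective.** Given $\rho>0$ and $\varepsilon,\gamma\in(0,1]$, find a piecewise constant input that keeps $e$ in a tube of size proportional to $\rho$, reaches accuracy $\varepsilon$, and has cost rate at most $\Phi^*+O(\gamma)$. The inter-event times should be as long as possible.

### 2.2 Auxiliary Lemmas

*Lemma 1.* Let $g^{(n-1)}$ be absolutely continuous on an interval $W$, and let $|g|\le\varepsilon\le1$ there.

(a) If $|g^{(n)}|\le B$ and $|W|\ge\varepsilon^{1/n}$, then $|g^{(j)}|\le C(n,B)\varepsilon^{1/n}$ for $j<n$.

(b) If $g^{(n)}\le-\beta<0$, then $|W|\le2n(\varepsilon/\beta)^{1/n}$.

*Proof.* (a) On a subinterval of length $\varepsilon^{1/n}$, the Taylor polynomial of degree $n-1$ is bounded by $(1+B)\varepsilon$. By rescaling and equivalence of norms, its $j$th derivative is $O(\varepsilon^{1-j/n})$. The same holds for the remainder.

(b) The $n$th difference of $g$ with step $|W|/n$ has modulus at least $\beta(|W|/n)^n$ and at most $2^n\varepsilon$. ∎

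*Lemma 2.* Under Assumptions 1 and 2, for all $R,A>0$ there is a finite set $U(R,A)\subset\mathbb Q$ with the following property. For each $\varsigma\in[0,1]$ and $|x|\le R$, the function $w\mapsto w+\varsigma\lambda(x,w)$ takes on $U(R,A)$ a value above $A$ and a value below $-A$.

*Proof.* Two suitable rationals exist for each $(\varsigma,x)$, and they work in a neighborhood of it. Take a finite subcover. ∎

From now on, constants depend on the plant only through *plant bounds*. These are $\alpha$, the bounds on $y_r$ and its derivatives, local bounds on the $f_i$ and their derivatives, local bounds and Lipschitz constants of $\lambda$, and the sets $U(R,A)$. Constants may depend on $n$, $\rho$, $M_0$ and the fixed design choices. They never depend on $\varepsilon$, $\gamma$ or $T_0$.

*Lemma 3.* For finitely many pairs of reals $(c_i,h_i)$ and $P>0$, let
$$V(q)=\max_{|p|\le P}\min_i\{c_i+p(q-h_i)\}. \tag{4}$$
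Then $V$ is convex and $P$-Lipschitz, and it is affine with slope $\pm P$ where $\pm q\ge\max_i|h_i|$. Moreover,
$$\min_i\{c_i+V(q-h_i)\}\le V(q)+V(0)\qquad(q\in\mathbb R). \tag{5}$$

*Proof.* The first claims follow directly from (4). By the minimax theorem,
$$V(q)=\min_\mu\Big\{\sum\mu_ic_i+P\Big|q-\sum\mu_ih_i\Big|\Big\},$$
where $\mu$ ranges over probability vectors. Take a minimizer for $V(q/2)$. Fixing its mean $\sum\mu_ih_i$ leaves a linear program with two equality constraints, so we may assume that $\mu$ has at most two nonzero entries. Then $\mu_i\ge1/2$ for some $i$.

Subtracting the $i$th unit vector from $2\mu$ gives a probability vector. Using it for $V(q-h_i)$ yields $c_i+V(q-h_i)\le2V(q/2)$. Convexity gives (5). ∎

For $M\ge M_0$, define
$$\Phi_M(t)=\max_{|p|\le M^2}\ \min_{|v|\le M}\{v^2-pH^*(t,v)\}. \tag{6}$$
This function is bounded and Lipschitz. Taking $p=0$, and integrating against a measure allowed in (3), shows that $0\le\Phi_M\le\Phi^*$.

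*Lemma 4.* Let $(\tilde x,\tilde u)$ solve (1) on $W$, where $|W|\ge1$ and $\tilde u$ is measurable. Suppose $|\tilde x|\le R$, $|\tilde u|\le M_0$ and $|\tilde e|\le\tilde\varepsilon\in(0,1]$. Then its cost satisfies
$$\tilde J_W\ge\int_W\Phi_M\,dt-C(M,R)\,\tilde\varepsilon^{1/(n+1)}|W|.$$

*Proof.* Put $\delta=\tilde\varepsilon^{1/(n+1)}$. Lemma 1(a) gives $|\tilde x-x^*|\le C\delta$. Let $[t',t'+\delta]\subset W$, and let $p$ attain (6) at $t'$. Almost everywhere on this subinterval,
$$\tilde u(t)^2\ge\Phi_M(t')+pH^*(t',\tilde u(t))\ge\Phi_M(t')+p\,\tilde e^{(n)}(t)-C\delta.$$
Integrate against $\delta^{-1}\phi((t-t')/\delta)$, where $\phi$ is a fixed smooth probability density supported in $(0,1)$. After $n$ integrations by parts, the term with $\tilde e^{(n)}$ is $O(\tilde\varepsilon\delta^{-n})=O(\delta)$. Now integrate over $t'$. The omitted end of $W$ has length $\delta$ and contributes $O(\delta)$. ∎

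## 3 Main Results

The controller alternates between two modes and starts in the first. A *recovery* returns the state to a fixed compact set. A *trial* runs the identifier, critic and actor until one of several tests fails. We will show that only finitely many trials fail.

### 3.1 Event-Triggered Optimal Control Design

*Step 1: Recovery.* Suppose a recovery starts at time $t_0$. With $\alpha_0=y_r$, define recursively for $i=1,\dots,n$
$$e_i=x_i-\alpha_{i-1},\qquad \psi_i(t)=\rho+2|e_i(t_0)|\,(1-2(t-t_0))_+^2,\qquad \xi_i=\frac{e_i}{\psi_i}, \tag{7}$$
where $\alpha_i=-\xi_i/(1-\xi_i^2)$ for $1\le i<n$. Then $|\xi_i(t_0)|<1/2$.

Fix a sequence $w_2,w_3,\dots$ in which every rational occurs infinitely often. Let $w_1$ be the input already held at $t_0$, with $w_1=0$ at time zero. Put $\theta_m=1-1/(m+2)$. The input is $u=w_m$, where the counter $m$ starts at $1$ and changes at two kinds of events:
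$$m\leftarrow m+1\ \text{ when }|\xi_n|=\theta_m,\qquad m\leftarrow1\ \text{ when }m>1\text{ and }|\xi_n|=\tfrac12. \tag{8}$$
The recovery ends at the first event in $[t_0+1,t_0+2]$, or at $t_0+2$ if there is none. At that moment a trial starts, and its first input replaces the update (8).

*Step 2: Parameters of a trial.* A *level* is a triple of integers $(\Lambda,M,N)$ with $\Lambda\ge1$, $M\ge M_0$ and $N\ge2\cdot3^n$. Fix a list of all levels. Successive trials use successive entries of the list. Set
$$I=N\lceil1/\gamma\rceil,\qquad \tau=\frac1N\min\{I^{-2},(\varepsilon I^{1-n})^{1/n}\},\qquad \omega=\frac1{I\tau},\qquad P=M^2. \tag{9}$$
These choices give
$$1/I\le\gamma,\qquad I^2\tau\le1/N,\qquad \omega\ge1,\qquad \tau\omega^{1-n}\le\varepsilon/N^n. \tag{10}$$
The available inputs are $v_i=-M+2Mi/I$ for $i=1,\dots,I$. Let $\kappa_i$ be the square root of the largest power of $2$ dividing $i$. Then
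$$\sum_{i\le I}\kappa_i\le I\sum_{r\ge0}2^{-r/2}<4I. \tag{11}$$

Now let $t_0$ denote the start of the trial, and put $t_k=t_0+k\tau$. On $[t_k,t_{k+1})$ the input is $v_{i_k}$. The trial begins with a sweep: $i_k=k+1$ for $k<I$.

*Step 3: Identifier.* At $t_k$, $k\ge1$, let $\pi_k$ be the polynomial of degree at most $n$ that interpolates $e$ at $n+1$ equally spaced points of $[t_{k-1},t_k]$, including the endpoints. Store the constant $\pi_k^{(n)}$ as $\hat H_{i_{k-1}}$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. After the sweep, define the planned error
$$\zeta(t)=\chi(\Lambda(t-t_I))\sum_{j=0}^{n-1}\pi_I^{(j)}(t_I)\frac{(t-t_I)^j}{j!}\qquad(t\ge t_I). \tag{12}$$
It vanishes for $t\ge t_0+2$.

At each $t_k$ with $k\ge I$, let the *age* $a_i$ be the time since $v_i$ was last applied, measured from the end of that period. With $D=d/dt$, compute
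$$h_i=\hat H_i-\zeta^{(n)}(t_k),\qquad c_i=v_i^2-\kappa_ia_i,\qquad q_k=-\frac1\tau(D+\omega)^{n-1}(\pi_k-\zeta)(t_k). \tag{13}$$
The dependence of $a_i,h_i,c_i$ on $k$ is suppressed. Note that $q_I=0$.

*Step 4: Critic and actor.* The critic $V_k$ is the function (4) formed from (13). For $k\ge I$, the actor applies the first of these rules that fits, taking the smallest index in case of a tie.

- **(A1)** If $I$ divides $k$, take $i_k\equiv k/I\pmod I$.
- **(A2)** If $|q_k|>2\max_i|h_i|$, let $i_k$ maximize $\operatorname{sgn}(q_k)h_i$.
- **(A3)** Otherwise let $i_k$ minimize $c_i+V_k(q_k-h_i)$.

The input is transmitted only when it changes. The sweep and (A1) use every index at least once in any $I^2$ consecutive periods, so
$$a_i\le I^2\tau\le1/N. \tag{14}$$

*Step 5: Tests.* The trial stops as soon as one of the following conditions fails:
$$|x|<M,\qquad |e|<3\rho,\qquad |e-\zeta|<\varepsilon\ \ (t\ge t_I), \tag{15}$$
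$$|q_k|\le N,\qquad \max_ih_i\ge1,\qquad \min_ih_i\le-1\qquad(k\ge I). \tag{16}$$
Conditions (15) are monitored continuously. Conditions (16) are checked at $t_k$, before the actor is called. When a trial stops, a recovery starts without an input update. If a trial stops at $t_0$ itself, the held input is $v_1$.

*Remark 2.* The term $-\kappa_ia_i$ makes an input with old data look cheaper, and so causes exploration. The weight $\kappa_i$ acts as a guess of the unknown Lipschitz constant. Whatever the true constant is, the guess is large enough on a subgrid of mesh $O(\gamma)$. By (11), the average guess is still below $4$. This is why no logarithmic factor is lost.

*Remark 3.* Several ingredients are borrowed. The virtual controls (7) and their analysis follow [8], and the filter $(D+\omega)^{n-1}$ is the usual sliding variable [16]. Switching through a list of controllers goes back to [17], and guarding a learning controller by a funnel controller appears in [11]. Exploration driven by the age of data is used for drifting bandits [18]. Using many Lipschitz constants at once is the idea of [19]. The reduction to two atoms in Lemma 3 is a standard rounding device [20].

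### 3.2 Stability and Optimality Analysis

Assumptions 1 and 2 hold throughout this subsection.

*Lemma 5 (recovery).* Suppose a recovery starts with $|x(t_0)|+|w_1|\le R$. Then it is well defined up to its end, and $|e_i|<\psi_i$ for all $i$. Its signals are bounded by a constant $C(R)$. Its start, its events and its end are separated by at least $1/C(R)$, except that the end may itself be an event. At its end,
$$|x|\le R_0,\qquad|e|<\rho, \tag{17}$$
where $R_0\ge1+\sup|x^*|$ is independent of $R$.

*Proof.* Work on the maximal part of the recovery on which the solution exists, $|\xi_i|<1$ for $i<n$, and events do not accumulate. By (8), $|\xi_n|<1$ there too.

*Virtual controls.* For $i<n$,
$$\psi_i\dot\xi_i=\alpha_i+d_i,\qquad d_i=\psi_{i+1}\xi_{i+1}+f_i(\bar x_i)-\dot\alpha_{i-1}-\dot\psi_i\xi_i. \tag{18}$$
Suppose $\alpha_0,\dots,\alpha_{i-1}$ and $\dot\alpha_{i-1}$ are bounded in terms of $R$, as holds for $i=1$. Then so is $\bar x_i$, and hence $|d_i|\le\bar d_i$ for a constant $\bar d_i$. Since $\alpha_i$ and $\xi_i$ have opposite signs, $|\xi_i|$ decreases whenever $|\alpha_i|>\bar d_i$. So $|\xi_i|$ stays away from $1$, and $\alpha_i,\dot\xi_i,\dot\alpha_i$ are bounded. By induction, $x$ is bounded and
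$$\psi_n\dot\xi_n=u+\sigma\lambda(x,u)+d_n,\qquad|d_n|\le\bar d_n. \tag{19}$$
None of these bounds depends on the size of $u$.

*The counter.* The curves $x^\pm=(\bar x_{n-1},\alpha_{n-1}\pm\psi_n)$ have bounds and Lipschitz constants depending only on $R$, and $|x-x^\pm|=\psi_n(1\mp\xi_n)$. Take $U$ from Lemma 2 for a ball containing these curves and $A=\bar d_n+2$. Apply that lemma at $(\sigma(t'),x^\pm(t'))$. By (19) and uniform continuity, there is $\delta=\delta(R)>0$ such that for each $t'$ and each sign, some $w\in U$ satisfies
$$\pm\dot\xi_n(t)<0\quad\text{whenever }u=w,\quad t\in[t',t'+\delta],\quad\pm\xi_n(t)\ge1-\delta. \tag{20}$$

Choose $2\le m_0<m_1<\cdots$ such that $\theta_{m_0}>1-\delta$ and every block $\{w_m:m_r\le m<m_{r+1}\}$ contains $U$. Suppose the counter reaches $m_r$ at time $t'$ and climbs to $m_{r+1}$ without a reset. The sign of $\xi_n$ is constant during the climb. The counter must leave an index $m$ for which $w_m$ is the $w$ of (20). At that moment $|\xi_n|$ reaches $\theta_m$ from below, which (20) excludes up to time $t'+\delta$. So each block takes longer than $\delta$, and the counter stays below $m_{\lceil2/\delta\rceil}$.

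Therefore $u$ and $\dot\xi_n$ are bounded. Before the first event and between consecutive events, $|\xi_n|$ changes by at least $1/6$ or by one of finitely many gaps $\theta_{m+1}-\theta_m$. This separates the events. The solution thus stays in a compact subset of its domain and extends to the end of the recovery. If that end is not an event, there has been no event for one time unit.

*The terminal set.* For $t\ge t_0+1/2$, all $\psi_i$ equal $\rho$. Suppose that from some such time on, $\alpha_0,\dots,\alpha_{i-1}$ and $\dot\alpha_{i-1}$ have bounds independent of $R$. Then $|d_i|\le\bar d_i'$ with $\bar d_i'$ independent of $R$. By (18), $|\xi_i|$ decreases at rate at least $2n$ while $|\alpha_i|\ge\bar d_i'+2n\rho$. After a further time $1/(2n)$, both $\alpha_i$ and $\dot\alpha_i$ therefore have bounds independent of $R$. This induction is complete by $t_0+1$, and (17) follows. ∎

We turn to trials. While a trial runs, $|x|\le M$ and $|u|\le M$. So $H(t,x(t),v)$ is Lipschitz in $t$ and in $v\in[-M,M]$, with a constant $L_0=L_0(M)$. By Rolle's theorem, $(e-\pi_k)^{(j)}$ has a zero in $[t_{k-1},t_k]$ for each $j\le n$. Hence $\pi_k^{(n)}$ is a value of $e^{(n)}$ on that period, and repeated integration gives
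$$|(e-\pi_k)^{(j)}|\le L_0\tau^{n+1-j}\quad\text{on }[t_{k-1},t_k],\qquad 0\le j\le n. \tag{21}$$
The coefficients in (12) are thus bounded in terms of $M$. Choose $B,L\ge1$, depending on $(\Lambda,M)$ but not on $N$, with
$$\sup_{t\ge0,\ |x|,|v|\le M}|H|+\sup|\zeta^{(n)}|\le B,\qquad L_0+\sup|\zeta^{(n+1)}|\le L.$$
Then $|h_i|\le B$. For $t\in[t_k,t_{k+1}]$, up to the stopping time, we also have
$$|h_i-H(t,x(t),v_i)+\zeta^{(n)}(t)|\le L(a_i+2\tau). \tag{22}$$

*Lemma 6 (error dynamics).* Suppose a trial has not stopped before $t'\ge t_I$. Let $Q\ge1$, and suppose $|q_k|\le Q$ whenever $t_I\le t_k<t'$. Then $\eta=e-\zeta$ satisfies
$$|\eta^{(j)}|\le C_1Q\,\tau\omega^{j+1-n}\quad\text{on }[t_I,t'],\qquad 0\le j<n. \tag{23}$$
For $k\ge I$ with $t_{k+1}\le t'$,
$$|q_{k+1}-q_k+h_{i_k}|\le La_{i_k}+C_1Q/I. \tag{24}$$
The constant $C_1$ depends only on $n$, $B$ and $L$.

*Proof.* Put $s_j=(D+\omega)^j\eta$, $s=s_{n-1}$ and $S=\max\{2^nL\tau,\sup_{[t_I,t']}|s|\}$. From (12), (21) and $\omega\tau\le1$,
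$$|s_j(t_I)|\le2^jL\tau^{n+1-j}\le2^nL\tau\,\omega^{j+1-n},\qquad|\tau q_k+s(t_k)|\le2^nL\tau^2. \tag{25}$$
Since $\dot s_j=-\omega s_j+s_{j+1}$, downward induction gives $|s_j|\le S\omega^{j+1-n}$. Expanding $D^j=((D+\omega)-\omega)^j$ then gives $|\eta^{(j)}|\le2^jS\omega^{j+1-n}$. Consequently
$$|\dot s-\eta^{(n)}|\le\sum_{j=0}^{n-2}\binom{n-1}j\omega^{n-1-j}|\eta^{(j+1)}|\le3^n\omega S. \tag{26}$$

Integrate (26) from the preceding sampling instant, using (25) and $|\eta^{(n)}|\le B$. This gives $|s|\le(Q+2^nL+B)\tau+3^nS/I$. Since $3^n/I\le1/2$, we get $S\le2(Q+2^nL+B)\tau$, which proves (23).

Finally, integrate (26) over one period and use (22) and (25). The left side of (24) is at most $L(a_{i_k}+2\tau)+3^n\omega S+2^{n+1}L\tau$. As $\tau\le\omega\tau=1/I$, this proves (24). ∎

*Lemma 7 (a level that never fails).* There is a level, determined by the plant bounds, at which no trial starting in (17) ever stops, for any $\varepsilon,\gamma\in(0,1]$. Such a trial satisfies (17) for all $t\ge t_0+2$.

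*Proof.* We choose $\Lambda$, $M$ and $N$ in this order.

Let $Z$ bound $|e|,\dots,|e^{(n-1)}|$ on $\{|x|\le R_0\}$, and take $\Lambda\ge4(Z+1)/\rho$. Let $Z_1$ bound $|\zeta|,\dots,|\zeta^{(n)}|$ whenever the numbers $\pi_I^{(j)}(t_I)$ in (12) have modulus at most $Z+1$. Let $R_1\ge R_0$ bound all states at which $|e^{(j)}|\le Z_1+1$ for $j<n$.

By Lemma 2, choose $M\ge\max\{M_0,R_1+1\}$ so that, for all $t$ and $|x|\le R_1$, the function $H(t,x,\cdot)$ takes values above $Z_1+3$ and below $-Z_1-3$ on $[-M,M]$. This fixes $B$, $L$ and $C_1$. Put $Q=4B+2$. Each claim below holds for all sufficiently large $N$, uniformly in $\varepsilon$ and $\gamma$.

The sweep lasts at most $1/N$, and the speed of $x$ is bounded in terms of $M$. So the trial reaches $t_I$ with $|e(t_I)|\le3\rho/2$. By (21), $|\pi_I^{(j)}(t_I)|\le Z+1$ for $j<n$. Hence $|\zeta|\le3\rho/2+2(Z+1)/\Lambda\le2\rho$.

Suppose the trial stops at $t'\ge t_I$. We show by induction that $|q_k|\le Q$ up to and including $t'$. As long as this bound has held, the right side of (24) is at most $(L+C_1Q)/N\le1/2$, by (14). A step of type (A1) then increases $|q_k|$ by at most $B+1/2$. Every other step satisfies
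$$|q_{k+1}|\le\max\{|q_k|-1/2,\ 3B+1\}.$$
Indeed, this is clear if $|q_k|\le2B$. If $|q_k|>2B$, rule (A2) applies, and (16) gives $\operatorname{sgn}(q_k)h_{i_k}\ge1$. Two steps of type (A1) are separated by $I-1\ge2B+1$ other steps, and $q_I=0$. So $|q_k|\le3B+1$ when $I$ divides $k$, and $|q_k|\le Q$ always.

By (23) and (10), on $[t_I,t']$ we have $|\eta|\le C_1Q\varepsilon/N^n<\varepsilon$ and $|\eta^{(j)}|\le C_1Q/N$ for $j<n$. Thus $|e|<3\rho$ and $|x|\le R_1<M$. The input grid has mesh at most $2M/N$. By (14), (22) and the choice of $M$,
$$\max_ih_i\ge3-(3+2M)L/N\ge1,$$
and likewise $\min_ih_i\le-1$. Also $Q\le N$. All tests therefore hold at $t'$, a contradiction.

For $t\ge t_0+2$ we have $e=\eta$, so the bound $|\eta^{(j)}|\le C_1Q/N$ gives (17). ∎

The controller may settle at a level earlier in the list than that of Lemma 7. The next lemma therefore covers every level.

*Lemma 8 (cost).* Suppose a trial at level $(\Lambda,M,N)$ has not stopped before $t'$. For every interval $W\subset[t_0+2,t']$,
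$$J_W\le\int_W\Phi_M\,dt+C\gamma(|W|+1),$$
where $C$ depends on the level.

*Proof.* Lemma 6 applies with $Q=N$. Since $\zeta=0$ on $W$, it gives $|e|+|x-x^*|\le C\tau$ there. Consider a period $[t_k,t_{k+1}]\subset W$.

*The critic is optimistic.* We claim that
$$V_k(0)\le\Phi_M(t_k)+C\gamma. \tag{27}$$
Let $r$ be the least nonnegative integer with $2^{r/2}\ge PL$. If $2^r$ divides $i$, then $\kappa_i\ge PL$. By (22), for all $|p|\le P$,
$$c_i-ph_i\le v_i^2-pH^*(t_k,v_i)+C\tau.$$
If $I\ge2^r$, every point of $[-M,M]$ is within $2^{r+1}M/I$ of such a $v_i$. Taking the minimum over $i$ and the maximum over $p$ gives (27). If $I<2^r$, then $\gamma>2^{-r}$, and (27) follows from $V_k(0)\le M^2+PB$.

*One decision.* Write $i=i_k$. Then
$$c_i+V_k(q_k-h_i)\le V_k(q_k)+\Phi_M(t_k)+C\gamma+C\,\mathbf 1_{I\mid k}. \tag{28}$$
For (A1), this follows from $c_i\le M^2$ and $|h_i|\le B$. For (A3), it follows from (5) and (27). For (A2), the points $q_k$ and $q_k-h_i$ lie on the same affine end of $V_k$. By (16), $V_k(q_k-h_i)\le V_k(q_k)-P$, while $c_i\le P$.

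*One update.* From $k$ to $k+1$, the number $c_i$ increases by $\kappa_ia_i$, and $h_i$ changes by at most $L(a_i+2\tau)$. For $j\ne i$, the number $c_j$ decreases and $h_j$ is unchanged. Hence, pointwise,
$$V_{k+1}\le V_k+\kappa_ia_i+PL(a_i+2\tau).$$
Combine this with (24), (28) and $v_i^2=c_i+\kappa_ia_i$. Since $\kappa_i\ge1$,
$$v_{i_k}^2+V_{k+1}(q_{k+1})-V_k(q_k)\le\Phi_M(t_k)+C\big(\gamma+\kappa_{i_k}a_{i_k}+\mathbf 1_{I\mid k}\big). \tag{29}$$

*Summation.* Multiply (29) by $\tau$ and sum over the periods contained in $W$. For a fixed $i$, the ages at which $i$ is selected are lengths of disjoint intervals. By (14), they sum to at most $|W|+1$. So (10) and (11) give
$$\tau\sum_k\kappa_{i_k}a_{i_k}\le4I\tau(|W|+1)\le4\gamma(|W|+1).$$
The indicator terms contribute at most $C(|W|/I+\tau)$. By (14), (16) and (24), $|V_k(q_k)|\le CI$ at both ends of the sum, so the telescoping terms contribute at most $CI\tau\le C\gamma$. The two incomplete periods, the Riemann sum for $\Phi_M$ and the term $e^2$ add $O(\tau(|W|+1))$. ∎

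**Theorem 1.** *Consider system (1) under Assumptions 1 and 2, with the controller of Section 3.1. For every initial state, every $T_0$ and all $\varepsilon,\gamma\in(0,1]$, the following hold.*

*(i) The solution exists for all time, all signals are bounded, $|x|+|u|\le C_0$, and*
$$|e(t)|<7\rho+2|e(0)|(1-2t)_+^2\qquad(t\ge0).$$

*(ii) Any two input updates are at least $\tau^*(\varepsilon,\gamma)/C_0$ apart.*

*(iii) There is a union $E$ of at most $K$ intervals of length $4$ such that $|e|\le\varepsilon$ outside $E$. Every interval $W\subset[0,\infty)\setminus E$ with $|W|\ge1$ satisfies*
$$J_W\le\int_W\Phi^*\,dt+C\gamma|W|.$$

*(iv) On such an interval, every solution of (1) with $|\tilde x|\le R$, $|\tilde u|\le M_0$ and $|\tilde e|\le\tilde\varepsilon\in(0,1]$ satisfies*
$$J_W\le\tilde J_W+\big(C\gamma+C_R\,\tilde\varepsilon^{1/(n+1)}\big)|W|.$$

*(v) If plant bounds are known, the first level can be chosen so that $E=[0,4)$. The guarantees then hold without interruption through any later fault.*

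*The constants $K,C,C_R,C_0$ are independent of $\varepsilon$, $\gamma$ and $T_0$. Only $C_0$ depends on the initial state, through a bound on $|x(0)|$.*

*Proof.* Let $K$ be the position in the list of the level from Lemma 7. By Lemma 5, every trial starts in (17). So there are at most $K$ recoveries and $K$ trials, and the last trial never stops. Take all constants to be the largest over the first $K$ levels.

A trial keeps $|x|\le\max\{R_0,M\}$, $|u|\le M$ and $|e|\le3\rho$. Every recovery after the first thus starts in a fixed compact set and has $\psi_1\le7\rho$. Lemma 5 now gives (i).

Updates within a trial are at least $\tau$ apart, and $\tau\ge\tau^*/(4N^3)$ because $I\le2N/\gamma$. The start of a recovery causes no update. Lemma 5 separates all remaining updates. Since $\tau^*\le1$, this proves (ii).

Let $E$ be the union of the intervals $[t,t+4)$ over the starting times $t$ of the recoveries. A recovery lasts at most two time units. So an interval disjoint from $E$ lies in one trial, at least two time units after its start. There $\zeta=0$, and (15) gives $|e|\le\varepsilon$. Lemma 8 and $\Phi_M\le\Phi^*$ give (iii). Lemmas 8 and 4 give (iv). For (v), put the level of Lemma 7 first. ∎

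The design can also be made asymptotically exact. Fix numbers $\Delta_\nu\ge2$ tending to infinity. In *stage* $\nu=1,2,\dots$, use $\varepsilon=\gamma=1/\nu$. When a trial reaches a sampling instant $t_k\ge t_0+\Delta_\nu$ without stopping, pass to stage $\nu+1$ and immediately start a new trial at the same level.

**Corollary 1.** *Under Assumptions 1 and 2, this controller keeps $x$ and $u$ bounded, keeps $e$ in the tube of Theorem 1(i), and gives $e(t)\to0$. Inter-event times in stage $\nu$ are at least $c/\nu^2$ for some $c>0$, so there is no Zeno behavior. Every solution of (1) with bounded state, $|\tilde u|\le M_0$ and $\tilde e(t)\to0$ satisfies*
$$\limsup_{T\to\infty}\frac1T\big(J_{[0,T]}-\tilde J_{[0,T]}\big)\le0.$$

*Proof.* By the last claim of Lemma 7, the new trials at its level also start in (17). So the level changes only finitely often. Boundedness, the tube and the inter-event bound follow as in Theorem 1.

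At the final level, (23) gives $e^{(j)}=O(1/\nu)$ for $j<n$ at the end of stage $\nu$. The next sweep lasts $O(1/\nu)$, and $e^{(n)}$ is bounded. By (21), the next $\zeta$ is $O(1/\nu)$, and by (15) so is $e$ throughout stage $\nu+1$. Hence $e\to0$.

By Lemma 8, on an initial segment $W$ of the trial in stage $\nu$, the cost exceeds $\int_W\Phi_M$ by at most $C+C|W|/\nu$. Only $o(T)$ stages start before $T$. So $J_{[0,T]}\le\int_0^T\Phi_M+o(T)$. Lemma 4, applied on unit intervals, gives $\tilde J_{[0,T]}\ge\int_0^T\Phi_M-o(T)$. ∎

Since $\Delta_\nu$ may grow arbitrarily fast, the inter-event bound may decay arbitrarily slowly in time.

### 3.3 Sharpness Analysis

We first show that without Assumption 2, no controller has the properties in Theorem 1(i), (iii) and (v), even if it knows the model.

**Theorem 2.** *Let the $f_i$ be smooth and $\lambda$ locally Lipschitz, and suppose Assumption 2 fails. For every $T_0\ge0$ and $\alpha>0$, there is a smooth periodic reference with the following property. For each $R$ there is $\varepsilon>0$ such that no solution of (1) satisfies $|x|+|u|\le R$ and $|e|\le\varepsilon$ on $[T_0,\infty)$.*

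*Proof.* For some $\varsigma\in(0,1]$ and $x^0$, the continuous function $u+\varsigma\lambda(x^0,u)$ is bounded on one side. Assume it is at most $A$; the other case is symmetric.

If $\varsigma<1$, let $t'$ be the time at which $\sigma=\varsigma$. If $\varsigma=1$, let $t'=0$. Choose a smooth $1$-periodic $y_r$ with $x^*(t')=x^0$ and $y_r^{(n)}(t')=F_n(x^0)+A+3$.

Fix $R$. If $\varsigma=1$, replace $t'$ by a sufficiently large integer. In both cases there is an interval $W=[t',t'+l]\subset[T_0,\infty)$, $l>0$, on which $H^*(t,v)\le-2$ for all $|v|\le R$. For small $\varepsilon$, Lemma 1(a) puts any solution as in the statement so close to $x^*$ that $e^{(n)}\le-1$ on $W$. Lemma 1(b) then gives $l\le2n\varepsilon^{1/n}$, which is false for small $\varepsilon$. ∎

We next consider the inter-event time. Fix a smooth nondecreasing $r$ with $r=0$ on $(-\infty,0]$, $r(t)=t$ on $[1,4]$, and $r=5$ on $[5,\infty)$. Take $M_0=2$. Let $\mathcal F$ be the class of tracking problems (1) in which:

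- $x(0)=0$, $\alpha=1$ and $T_0=4$;
- $f_1=\dots=f_{n-1}=0$, and $f_n$ is a constant in $[-1,0]$;
- $|\lambda|\le1$, and $\lambda$ is $2$-Lipschitz;
- $y_r=0$, or $y_r(t)=r(t-T)$ for some $T\ge4$.

Allow any deterministic causal controller with a piecewise constant input. It may observe $x$ continuously and know everything except $\lambda$. Let $\tau_{\max}(\varepsilon,\gamma)$ be the supremum of all $\tau$ for which some such controller, on every member of $\mathcal F$, has inter-event times at least $\tau$ and satisfies
$$|e|\le\varepsilon\ \text{ on }[4,\infty),\qquad J_W\le\int_W\Phi^*\,dt+\gamma|W| \tag{30}$$
for all intervals $W\subset[4,\infty)$ with $|W|\ge1$.

**Theorem 3.** *There are $c,C,\gamma_0>0$, depending only on $n$ and $r$, such that*
$$c\,\tau^*(\varepsilon,\gamma)\le\tau_{\max}(\varepsilon,\gamma)\le C\,\tau^*(\varepsilon,\gamma)\qquad(0<\varepsilon\le\gamma\le\gamma_0).$$

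*Proof.* The members of $\mathcal F$ have common plant bounds, with $U(R,A)=\{\pm(\lceil A\rceil+2)\}$. The first inequality follows from Theorem 1(ii), (iii) and (v), with $\gamma$ divided by a constant. For the second, let a controller with inter-event times at least $\tau$ satisfy (30).

*Step 1: $\tau\le C(\varepsilon\gamma^{n-1})^{1/n}$.* Take $y_r=0$, $f_n=-2\gamma$ and $\lambda=-\operatorname{sat}(u)$, where $\operatorname{sat}$ is the projection onto $[-1,1]$. The measure with weight $2\gamma/(2-\sigma)$ at $v=2$ and the rest at $v=0$ is allowed in (3). So $\Phi^*\le8\gamma$, and by (30) the upper long-run average of $u^2$ is at most $9\gamma$.

Consider times so late that $1-\sigma\le\gamma$. Then $|u|\le1$ implies $e^{(n)}\le-\gamma$. Put $l=2n(\varepsilon/\gamma)^{1/n}$. By Lemma 1(b), every interval of length $2l$ meets a holding interval on which $|u|>1$. That holding interval has length at least $\tau$. So $\int u^2\ge\tau$ on every late interval of length $2l+2\tau$, and $\tau\le9\gamma(2l+2\tau)$. For $\gamma\le1/36$, this gives
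$$\tau\le36\gamma l=72n(\varepsilon\gamma^{n-1})^{1/n}.$$

*Step 2: $\tau\le C\gamma^2$.* We hide small bumps where the controller does not look, as in lower bounds for continuum-armed bandits [21]. Take $f_n=-1/2$ and $y_r=r(t-T)$, with $T$ so large that $1-\sigma\le\gamma\le1/2$ after $T$. Run the controller on the fault $\lambda_0(u)=-(u(1-u))_+$.

Let $m$ be an integer to be chosen, and put $\delta=1/(4m)$. Divide the rectangle $[2,3]\times[3/4,1]$ of the $(x_1,u)$-plane into squares of side $\delta$. There are $4m$ columns and $m$ rows. Mark a square if $(x_1(t),u(t))$ enters its interior at some $t\ge4$.

By (30), marking happens only during $[T+1,T+4]$. This window splits into at most $3/\tau+2$ pieces on which $u$ is constant. On a piece of length $l'$, the range of $x_1$ has length at most $l'+2\varepsilon$. If $2\varepsilon\le\delta$, the piece marks at most $l'/\delta+3$ squares. Hence
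$$\#\{\text{marked squares}\}\le12m+9/\tau+6. \tag{31}$$

On each unmarked square, let $b(x_1,u)$ be the distance to the boundary of that square. Put $b=0$ elsewhere. The fault $\lambda_0+b$ gives a member of $\mathcal F$. Since $\sigma b$ vanishes along the trajectory just considered, the controller produces the same trajectory for this fault. Let $\Phi^*$ now refer to $\lambda_0+b$.

On $[T+1,T+4]$, the trajectory satisfies
$$e^{(n)}=u+\sigma\lambda_0(u)-\tfrac12\le u^2+\tfrac\gamma4-\tfrac12. \tag{32}$$
Let $\phi$ be a translate of a fixed smooth function, supported in $[T+1,T+4]$, equal to $1$ on $[T+2,T+3]$, and monotone on either side. Its superlevel sets at heights in $(0,1)$ are intervals of length at least $1$. Integrating (30) over these heights gives $\int\phi u^2\le\int\phi\Phi^*+3\gamma$. Integrate (32) against $\phi$, integrate by parts, and use $\varepsilon\le\gamma$. Together these give
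$$\int\phi\,(\tfrac12-\Phi^*)\,dt\le C_2\gamma,\qquad C_2=4+\|\phi^{(n)}\|_{L^1}. \tag{33}$$

Now fix $t\in[T+1,T+4]$ and $v\in[3/4,1]$. Write $b=b(t-T,v)$ and $g=v+\sigma(\lambda_0(v)+b)$. Then $g\ge v^2(1+b/2)>1/2$. The measure with weight $1/(2g)$ at $v$ and the rest at $0$ is allowed in (3). Therefore
$$\Phi^*(t)\le\frac{v^2}{2g}\le\frac12-\frac b8.$$
In particular, the integrand in (33) is nonnegative. If a column contains an unmarked square, take $v$ at the middle height of that square. The integral of $b$ across the column is then $\delta^2/4$. If at least $2m$ columns contain an unmarked square, the left side of (33) is thus at least $\delta/64$.

Choose $m=\lfloor1/(512C_2\gamma)\rfloor$, with $\gamma_0$ so small that $m\ge13$. Then $\delta\ge128C_2\gamma$, so $2\varepsilon\le\delta$ and $\delta/64>C_2\gamma$. By (33), more than $2m$ columns are completely marked. Now (31) gives $2m^2\le12m+9/\tau+6$, and hence $\tau\le9/m^2\le C\gamma^2$. ∎

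*Remark 4.* The two terms of $\tau^*$ have different causes. Step 1 applies even when the fault is known: a long input pulse wastes energy, and rare pulses spoil tracking. Step 2 measures the cost of not knowing the fault.

## 4 Examples

The examples are analytic, and no numerical simulation is reported.

*Example 1 (faults that are covered).* The system simulated in [15] has $n=2$, $f_1=x_1\sin x_1$, $f_2=x_2\cos x_1$, $y_r=\sin t$ and $\lambda=4(x_1x_2+\sin u)+2$. Its input map is not monotone once $\sigma>1/4$. Since $\lambda$ is bounded in $u$ for each $x$, Assumption 2 holds, and Theorem 1 applies from every initial state.

The fault $\lambda=u^2\sin(u+x_1)$ also satisfies Assumption 2. The high-gain property [9, Definition 1.2] implies that, on each compact set of states and fault intensities, single input values make $y^{(n)}$ uniformly as large as desired, of either sign. It therefore implies Assumption 2. It fails for this fault, because at $\sigma=1$
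$$\min_{x_1\in[0,2\pi]}\big(u+u^2\sin(u+x_1)\big)=u-u^2\le\tfrac14.$$

*Example 2 (a fault that cannot be tolerated).* Assumption 1 of [15] requires only $|f_n+\sigma\lambda|\le\bar h(x,u)$ for some function $\bar h$. It holds for $f_i=0$ and $\lambda=-u^2-2$. Once $\sigma\ge1/2$, every input gives
$$y^{(n)}\le\frac1{4\sigma}-2\sigma\le-\frac12.$$
No input keeps the error bounded. So Theorem 1 of [15] needs an additional condition on the fault.

*Example 3 (inverting the fault is not optimal).* Let $y_r=0$, $f_1=\dots=f_{n-1}=0$, $f_n=-\beta$ with $0<\beta<1$, and $\lambda=-\operatorname{sat}(u)$. The fault creates a dead zone. At late times, the only input that tracks exactly is $u=\sigma+\beta$, whose average cost is $(1+\beta)^2$.

With $M_0=2$, mixing the inputs $0$ and $2$ gives $\Phi^*\le4\beta$. By Theorem 1, the proposed controller has long-run average cost at most $4\beta+C\gamma$, with $C$ independent of $\beta$. For small $\beta$ and $\gamma$, it is cheaper than exact model-based inversion by an arbitrarily large factor, at any accuracy $\varepsilon>0$.

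## 5 Conclusion

For the strict-feedback system of [15] with a range-preserving, locally Lipschitz fault and a sufficiently smooth reference, semiglobal boundedness has been strengthened to global prescribed tracking. Outside finitely many transients, the cost rate exceeds the relaxed optimum for exact tracking by at most $O(\gamma)$. Exclusion of Zeno behavior has been strengthened to a minimum inter-event time of order $\min\{\gamma^2,(\varepsilon\gamma^{n-1})^{1/n}\}$. The fault condition and this order are sharp in the senses of Theorems 2 and 3. The identifier relies on exact samples and stores $O(1/\gamma)$ numbers, and the constants from the two searches may be large. Measurement noise and better rates for smoother faults are not treated here.
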